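# The size of linear embeddings for monotone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

Feasible interior-point methods for the monotone horizontal linear complementarity problem (HLCP) need a starting point. In linear programming, the self-dual embedding supplies one at the cost of two artificial complementary pairs. We determine the corresponding cost for strictly feasible monotone HLCPs with $n$ pairs and real data. We consider embeddings into a larger monotone HLCP whose data and interior starting point are polynomials of degree at most $d$ in the input, and which has a solution whose first $n$ pairs are a positive multiple of an original solution. Every such embedding needs at least $n-2\log_2(nd)-10$ artificial pairs. For $n\ge4$ we construct one with $n+2$ artificial pairs, degree $n+1$ and the all-ones starting point. In this model, with polynomially bounded degree, doubling the dimension is therefore sufficient and asymptotically necessary.

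**KEYWORDS:** linear complementarity, self-dual embedding, lower bound, full-Newton step, HLCP

## Introduction

Darvay (2003) obtained search directions by transforming the centering equation with a function $\varphi$, and Darvay et al. (2016) studied $\varphi(t)=t-\sqrt t$ for linear programming. Gong et al. (2023) applied this direction to the monotone HLCP. They state their $O(\sqrt n\log\frac n\epsilon)$ bound for $x^0=y^0=e$, the all-ones vector, and appeal to the self-dual embedding to remove this restriction. We ask how far that appeal can be justified.

The embedding of Ye et al. (1994) applies to complementarity problems $y=Mx+q$ with $M$ skew-symmetric. It adds two pairs, is again a linear problem of the same kind, and has $e$ on its central path (see Roos et al., 1997). For general monotone $M$, the same formulas force $x^TMx=0$ at every solution. They therefore fail already for $y=x-1$.

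Kojima et al. (1989) used a linear artificial problem with a big-M constant that depends on the bit length of the data. The recent algorithm of Ma et al. (2026) for sufficient problems is also formulated for rational data.

Ye (1997) and Andersen and Ye (1999) avoided big-M constants with a homogeneous model, developed further by Petra and Potra (2019) and O'Donoghue (2021). This model contains the nonlinear term $x^TMx/\tau$, so a theorem about linear complementarity problems does not apply to it directly. Raghunathan (2021) embedded a convex quadratic program in another quadratic program, aiming at infeasibility detection rather than a central starting point.

We have found in this literature neither a linear embedding of the monotone HLCP with a central start and no big-M constant, nor a lower bound on the size of one. We give both, for the embeddings defined in the next section.

- Under the interior point condition and for $n\ge4$, $n+2$ artificial pairs suffice (Theorem 4.1).
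- Formulas of degree $d$ need at least $n-2\log_2(nd)-10$ artificial pairs (Theorem 5.1). The proof uses only problems $y=Mx+q$ with $M+M^T$ of rank one, whereas two pairs suffice for rank zero.
- If all solvable monotone problems must be covered, at least $n-1$ pairs are needed whatever the degree (Theorem 5.2).

The resulting $\sqrt n$ order of the iteration count is not new, since the homogeneous algorithms attain it. The gain from a linear embedding is that methods for centered monotone HLCPs apply without modification.

## The embedding problem of HLCP

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the HLCP is

$$Ny-Mx=q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1}$$

We call $(x_i,y_i)$ its $i$th *pair*. A nonnegative solution of the linear equations is *feasible*. Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

### Interior point condition

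The interior point condition (IPC) holds if (1) has a strictly feasible point, that is, a feasible point with $x^0,y^0>0$.

### The monotonic property

Problem (1) is *monotone* if $Ny-Mx=0$ implies $x^Ty\ge0$. More generally, an affine set is monotone if $(x-x')^T(y-y')\ge0$ for any two of its points.

Every feasible monotone HLCP has a solution (Zhang, 1994). If $(x,y)$ and $(x',y')$ are solutions and $(x^0,y^0)$ is strictly feasible, monotonicity gives

$$x^Ty'=y^Tx'=0,\qquad x^Ty^0+y^Tx^0\le(x^0)^Ty^0. \tag{2}$$

### Embeddings

Fix $n\ge2$. An *embedding with $k$ artificial pairs and degree $d\ge1$* consists of square matrices $\bar M,\bar N$ of order $n+k$ and vectors $\bar q,X^0,Y^0$. Their entries are real polynomials of degree at most $d$ in the entries of $(M,N,q)$. Whenever (1) is monotone and satisfies the IPC, we require:

**(a)** The HLCP with equations $\bar NY-\bar MX=\bar q$ is monotone, and $(X^0,Y^0)$ is strictly feasible for it.

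**(b)** It has a solution whose first $n$ pairs are $\tau(x,y)$, where $\tau>0$ and $(x,y)$ solves (1).

No block structure is prescribed, the start need not be central, and only one solution has to satisfy (b). Polynomial dependence on the data excludes big-M constants computed from the bit length. It also excludes solving the problem in advance.

## A linear embedding for HLCP

Let (1) be monotone and $n\ge4$. The matrix $M+N$ is nonsingular, since $(M+N)a=0$ implies $(-a)^Ta\ge0$. Put

$$g=(M+N)^{-1}q,\qquad V=\{(x,y,\tau):Ny-Mx=\tau q\}.$$

For $z=(x,y,\tau)\in V$, define

$$\ell(z)=\tau+g^T(y-x),\qquad E(z)=x^Ty+\tau\ell(z).$$

Since $N(y-\tau g)-M(x+\tau g)=0$, we have

$$E(z)=(x+\tau g)^T(y-\tau g)+(1+\|g\|^2)\tau^2\ge\tau^2. \tag{3}$$

Hence the symmetric bilinear form $E(\cdot,\cdot)$ of $E$ satisfies the Cauchy–Schwarz inequality on $V$.

The embedded variables are $X=(x,u,\gamma,\nu)$ and $Y=(y,w,\kappa,\omega)$, where $x,u,y,w\in\mathbb R^n$ and the others are scalars. We use the linear abbreviations

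$$\tau=\gamma-\nu+g^T(x-y),\qquad \sigma=g^T(u-w),\qquad \eta=\gamma-2\nu,$$

$$z=(x-\nu e,\ y-\nu e,\ \tau),\qquad z'=(u+\eta e,\ w+\eta e,\ \sigma).$$

Thus $\ell(z)=\gamma-\nu$ and $\ell(z')=0$. The embedded HLCP has the $2n+2$ linear equations

$$\begin{cases}
z\in V,\qquad z'\in V,\\
\kappa=e^T(u+w)+n\gamma+\tau-(3n-2)\nu-c,\\
\omega=(2n+2)(c+\nu)-e^T(x+y+u+w)-2\gamma-\kappa,
\end{cases} \tag{4}$$

with $c=1$. Setting $c=0$ gives the associated homogeneous equations.

The pair $(\nu,\omega)$ follows Ye et al. (1994), and a quadratic term in the homogenizing variable also appears in Raghunathan (2021). The new ingredient is the second copy $z'$. It produces a margin of strict feasibility $\gamma$, which sets the scale of the first copy and keeps it bounded.

We recover a point for (1) by

$$(\hat x,\hat y)=\frac{(\eta x+\nu u,\ \eta y+\nu w)}{\eta\tau+\nu\sigma}. \tag{5}$$

## Primal-dual interior-point algorithm for the embedded HLCP

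We apply the direction and update parameter of Gong et al. (2023) to (4).

1) Choose $0<\epsilon\le1$. Set $X=Y=e$, $\mu=1$ and $\theta=1/(27\sqrt{2n+2})$.

2) If $\eta>0$, $\eta\tau+\nu\sigma>0$ and $\hat x^T\hat y\le\epsilon$, return $(\hat x,\hat y)$.

3) Replace $\mu$ by $(1-\theta)\mu$. Put $v=\sqrt{XY/\mu}$ and $p_v=2(v-v^2)/(2v-e)$. Find $(\Delta X,\Delta Y)$ satisfying the homogeneous equations and $Y\Delta X+X\Delta Y=\mu vp_v$. Add it to $(X,Y)$ and go to step 2.

## Convergence analyses

Throughout this section, (1) is monotone and $n\ge4$.

**Lemma 4.1.** *Every real $(X,Y)$ satisfying (4) obeys*

$$E(z)+E(z')=X^TY+c\,\bigl(\gamma-(2n+3)\nu\bigr). \tag{6}$$

*The embedded problem is monotone, and $(e,e)$ is feasible for it.*

**Proof.** Write $a=e^T(x+y)$ and $b=e^T(u+w)$. By definition,

$$E(z)=x^Ty-\nu a+n\nu^2+\tau(\gamma-\nu),\qquad E(z')=u^Tw+\eta b+n\eta^2. \tag{7}$$

Substituting for $\omega$ and then for $\kappa$ gives

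$$\gamma\kappa+\nu\omega=\eta b-\nu a+\tau(\gamma-\nu)+n\eta^2+n\nu^2-c\,\bigl(\gamma-(2n+3)\nu\bigr).$$

This proves (6). Monotonicity follows from (3) and (6) with $c=0$. At $X=Y=e$ we have $z=z'=0$, and both scalar equations hold with $c=1$. ∎

In particular, the embedded problem has a solution.

**Lemma 4.2.** *Every solution of the embedded problem satisfies*

$$\nu=0,\qquad 0\le\tau\le\gamma\le1,\qquad E(z)=\tau\gamma,\qquad E(z')\le\gamma.$$

*If $\gamma>0$, then $\omega\ge n$.*

**Proof.** By (3) and (6), $(2n+3)\nu\le\gamma$ and $E(z)+E(z')\le\gamma$. This settles the case $\gamma=0$.

Let $\gamma>0$, so that $\kappa=0$. Put $\lambda=\sqrt{E(z)}\ge|\tau|$. From (7) and $n\nu\le\gamma$,

$$\lambda^2\le\gamma\nu+\lambda(\gamma-\nu),\quad\text{that is,}\quad(\lambda-\gamma)(\lambda+\nu)\le0.$$

Hence $|\tau|\le\lambda\le\gamma$. With $a,b$ as above, the equation $\kappa=0$ yields

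$$b+n\gamma=1-\tau+(3n-2)\nu\le1+\tfrac52\gamma.$$

Since $n\ge4$, we get $b+\frac32\gamma\le1$. In particular $b\le1$, $\gamma\le1$, $b+2\gamma\le2$ and $|\sigma|\le\sqrt{E(z')}\le1$.

By Cauchy–Schwarz,

$$\begin{aligned}
2\gamma\ge2E(z,z')&=(x-\nu e)^T(w+\eta e)+(y-\nu e)^T(u+\eta e)+\sigma(\gamma-\nu)\\
&\ge\eta(a-2n\nu)-\nu-\gamma.
\end{aligned}$$

As $\nu\le\gamma/11$ and $\eta\ge9\gamma/11$, this gives $a-2n\nu\le34/9<4$. The last equation of (4) now shows $\omega\ge2n+2-4-2\ge n$. Therefore $\nu=0$.

Finally, (3) and (7) give $\tau^2\le E(z)=\tau\gamma$, so $\tau\ge0$. ∎

**Lemma 4.3.** *Consider any solution of the embedded problem.*

*(i) If $\tau>0$, then $(x,y)/\tau$ solves (1). If $\tau=0<\gamma$, then (1) is infeasible. If $\gamma=0$, then the IPC fails.*

*(ii) Suppose that $R\ge1$ and that (1) has a feasible point with*

$$\bar x,\bar y\ge e/R,\qquad\|\bar x+\bar y\|\le R. \tag{8}$$

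*Then $\tau\ge\tau_0:=1/(625R^{10})$.*

**Proof.** The first claim follows from $(x,y,\tau)\in V$. For every $\bar z=(\bar x,\bar y,1)\in V$,

$$2E(z,\bar z)=x^T\bar y+y^T\bar x+\gamma+\tau\ell(\bar z), \tag{9}$$

$$2E(z',\bar z)=(u+\gamma e)^T\bar y+(w+\gamma e)^T\bar x+\sigma\ell(\bar z). \tag{10}$$

If $\tau=0<\gamma$, then $E(z)=0$, and (9) gives $x^T\bar y+y^T\bar x=-\gamma<0$. So $(\bar x,\bar y)$ cannot be nonnegative.

If $\gamma=0$, then $E(z')=\sigma=\tau=0$, and (10) gives $u^T\bar y+w^T\bar x=0$. Here $e^T(u+w)=1+\kappa\ge1$, so $(\bar x,\bar y)$ cannot be positive. This proves (i).

For (ii), the inequality $(\bar x+g)^T(\bar y-g)\ge0$ says that $\|\bar x-\bar y+2g\|\le\|\bar x+\bar y\|$. Since $\|\bar x-\bar y\|\le R$, it follows that $\|g\|\le R$. Thus $|\ell(\bar z)|\le2R^2$ and $E(\bar z)\le9R^2/4$, so

$$C:=2\sqrt{E(\bar z)}+|\ell(\bar z)|\le5R^2.$$

From $\kappa\ge0$ and $\tau\le\gamma$ we get $e^T(u+w)+2n\gamma\ge1$. By (3) and Cauchy–Schwarz, (10) gives $1/R\le C\sqrt\gamma$, and (9) gives $\gamma\le C\sqrt{\tau\gamma}$. Hence $\tau\ge\gamma/C^2\ge1/(R^2C^4)\ge\tau_0$. ∎

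The next lemma does not depend on the algorithm used.

**Lemma 4.4.** *Assume (8) and $0<\epsilon\le1$. Let $(X,Y)$ be feasible for the embedded problem, with $\zeta:=X^TY\le\epsilon\tau_0^4/(36n)$. Then $\eta>0$, $\eta\tau+\nu\sigma>0$, and (5) is feasible for (1) with $\hat x^T\hat y\le\epsilon$.*

**Proof.** Let $(X^*,Y^*)$ be a solution. By Lemmas 4.2 and 4.3, $\tau^*\ge\tau_0$, $|\sigma^*|\le1$ and $\omega^*\ge n$. Applying (3) and (6) with $c=0$ to the difference gives

$$(\tau-\tau^*)^2+(\sigma-\sigma^*)^2\le(X-X^*)^T(Y-Y^*)\le\zeta-n\nu.$$

Thus $\tau\ge3\tau_0/4$, $|\sigma|\le2$ and $\nu\le\zeta/n$. Equation (6) with $c=1$ gives $\eta\ge\tau^2-\zeta\ge\tau_0^2/2$. Consequently,

$$\lambda:=\frac\nu\eta\le\frac{2\zeta}{n\tau_0^2}\le\frac{\tau_0}8,\qquad\tau+\lambda\sigma\ge\frac{\tau_0}2.$$

The vector $z+\lambda z'=(x+\lambda u,\ y+\lambda w,\ \tau+\lambda\sigma)$ lies in $V$, so (5) is feasible.

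Monotonicity with respect to $(e,e)$ gives $e^T(X+Y)\le\zeta+2n+2\le4n$. Hence $x^Tw+u^Ty\le4n^2$, and

$$\hat x^T\hat y\le\frac{\zeta+4n^2\lambda}{\tau_0^2/4}\le\frac{36n\zeta}{\tau_0^4}\le\epsilon.\qquad∎$$

For completeness we include the standard full-step estimate (compare Darvay et al., 2016).

**Lemma 4.5.** *All iterates are strictly feasible, and $\|XY/\mu-e\|\le0.01$ at step 2.*

**Proof.** This holds initially. After an update of $\mu$,

$$\|v^2-e\|\le\frac{0.01+1/27}{1-\theta}\le0.05.$$

Hence $v\ge0.97e$, $\|v-e\|\le0.026$ and $\|p_v\|\le0.06$.

The Newton system is nonsingular by monotonicity. The vectors $d_X=v\Delta X/X$ and $d_Y=v\Delta Y/Y$ satisfy $d_X+d_Y=p_v$ and $d_X^Td_Y\ge0$. So $\|d_Xd_Y\|\le\|p_v\|^2/2\le0.002$. For $0\le\alpha\le1$,

$$\frac{(X+\alpha\Delta X)(Y+\alpha\Delta Y)}\mu=(1-\alpha)v^2+\alpha\Bigl(e+\frac{(v-e)^2}{2v-e}\Bigr)+\alpha^2d_Xd_Y>0.$$

Thus the full step is strictly feasible. At $\alpha=1$ the right side is within $0.003$ of $e$. ∎

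**Theorem 4.1.** *For $n\ge4$, system (4) gives an embedding with $n+2$ artificial pairs, degree $n+1$ and $X^0=Y^0=e$. For monotone problems satisfying the IPC, every solution of the embedded problem has the form required in (b).*

*If (1) is monotone and (8) holds, the algorithm returns a feasible point of (1) with gap at most $\epsilon$ within $O(\sqrt n\log\frac{nR}\epsilon)$ iterations. It needs neither $R$ nor the point in (8).*

**Proof.** Multiply each equation of (4) by $\det(M+N)$, which is nonzero for monotone problems. By Cramer's rule, all coefficients become polynomials of degree at most $n+1$. Lemma 4.1 gives (a), and Lemma 4.3(i) gives (b) for every solution.

Any returned point is feasible, because $\eta z+\nu z'\in V$. After $j$ iterations, $X^TY\le2(2n+2)(1-\theta)^j$ by Lemma 4.5. Lemma 4.4 gives the iteration bound. ∎

## Lower bound analyses

We construct a two-parameter family of problems whose solutions blow up at $2^{n-1}$ points of the plane. The artificial pairs have only $2^k$ zero patterns. We show that all but three of the points handled by one pattern lie on a curve of low degree, and that such a curve contains few of the points.

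Put $m=n-1$. Choose real numbers $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$, algebraically independent over $\mathbb Q$, with $\alpha_m<0$ and $\alpha_{i-1}<2\alpha_i$ for $i\ge2$. For parameters $(t,s)$, write $r=x_n$ and $\xi_i=tr+x_1+\dots+x_i$ for $0\le i\le m$. Consider

$$\begin{cases}
y_i=\xi_i+\xi_{i-1}-2\alpha_ir-2\beta_i,&1\le i\le m,\\
y_n=t^2r+2\sum_{i\le m}\alpha_ix_i-s.
\end{cases} \tag{11}$$

This has the form $y=Mx+q$, with data of degree at most two in $(t,s)$. The leading $m\times m$ block of $M$ is the triangular matrix of Murty (1978). Since $x_i=\xi_i-\xi_{i-1}$, telescoping gives $x^TMx=\xi_m^2$. So (11) is monotone and $M+M^T$ has rank one.

For $B\subseteq\{1,\dots,m\}$, the *zero pattern of $B$* is

$$y_i=0\ \ (i\in B),\qquad x_i=0\ \ (i\le m,\ i\notin B),\qquad y_n=0.$$

Define affine involutions of the plane by

$$\rho_i(T,U)=\bigl(2\alpha_i-T,\ U-4\beta_i(T-\alpha_i)\bigr).$$

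Let $\rho_i^B$ be $\rho_i$ if $i\in B$ and the identity otherwise. Put

$$P_B=(t_B,s_B)=\rho_1^B\circ\dots\circ\rho_m^B(0,0),$$

$$W_B(\delta)=\Bigl\{(t,s):0<t-t_B<\delta,\ \ 1<\frac{s-s_B}{t-t_B}<2\Bigr\}.$$

**Lemma 5.1.** *The numbers $t_B$ are distinct. For $t\ne t_B$, equations (11) have exactly one real solution $Z^B=(x^B,y^B)$ with the zero pattern of $B$. Its values of $r$ and $\xi_m$ are*

$$r^B=\frac{s-s_B}{(t-t_B)^2},\qquad\psi^B=(-1)^{|B|}\frac{s-s_B}{t-t_B}+c_B, \tag{12}$$

*where $c_B$ is a constant. For small $\delta$ and $(t,s)\in W_B(\delta)$, the complementarity problem (11) satisfies the IPC and has the unique solution $Z^B$.*

**Proof.** Under the zero pattern, the first $m$ equations give $\xi_i=T_ir+S_i$, where $(T_0,S_0)=(t,0)$ and

$$(T_i,S_i)=\begin{cases}(2\alpha_i-T_{i-1},\ 2\beta_i-S_{i-1}),&i\in B,\\(T_{i-1},S_{i-1}),&i\notin B.\end{cases}$$

In particular, $T_m=(-1)^{|B|}(t-t_B)$. In both cases,

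$$T_i^2-T_{i-1}^2=2\alpha_i(T_i-T_{i-1}),$$

$$T_iS_i-T_{i-1}S_{i-1}=\alpha_i(S_i-S_{i-1})+\beta_i(T_i-T_{i-1}).$$

The first identity gives $y_n=T_m^2r+2\sum_i\alpha_i(S_i-S_{i-1})-s$. Let $T_i^*$ be the value of $T_i$ at $t=t_B$. Summing the second identity there, and using $T_m^*=S_0=0$, gives

$$2\sum_i\alpha_i(S_i-S_{i-1})=-4\sum_{i\in B}\beta_i(T_i^*-\alpha_i)=s_B.$$

Thus $y_n=0$ determines $r$, and (12) holds with $c_B=S_m$.

Next, $\alpha_i<T_i^*\le0$ for $1\le i\le m$, by downward induction from $T_m^*=0$. Indeed, $T_{i-1}^*$ is $T_i^*$ or $2\alpha_i-T_i^*$, and both lie in $[2\alpha_i,0]$. It follows that $i\in B$ exactly when $T_{i-1}^*<\alpha_i$. So $t_B=T_0^*$ determines $B$, one index at a time.

For $i\le m$ we have

$$x_i^B+y_i^B=2\bigl((T_i-\alpha_i)r^B+S_i-\beta_i\bigr).$$

On $W_B(\delta)$ we have $r^B>1/\delta$, so these sums are positive for small $\delta$. Then $Z^B$ is a solution with one positive entry in each pair. By (2), every solution has its zero pattern and hence equals it.

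Finally, the $n$ variables in the zero pattern can be prescribed arbitrarily, because the remaining square system is nonsingular. Giving them small positive values produces a strictly feasible point. ∎

**Lemma 5.2.** *A nonzero polynomial $F(t,s)$ of degree at most $D$ vanishes at no more than $2D^2$ of the points $P_B$.*

**Proof.** By factoring over $\mathbb C$, we may assume that $F$ is irreducible of degree $D\ge1$. Suppose it vanishes at $P_B$ for more than $2D^2$ sets $B$. Let $i$ be the least index that belongs to some but not all of these sets. More than $D^2$ of them agree on whether they contain $i$. For these sets, the polynomial

$$G=F\circ\rho_1^B\circ\dots\circ\rho_i^B$$

is the same, and it is irreducible of degree $D$.

Let $K=\mathbb Q(\alpha_j,\beta_j:j>i)$. Then $G$ vanishes at more than $D^2$ distinct points $Q_B=\rho_{i+1}^B\circ\dots\circ\rho_m^B(0,0)$ of $K^2$. Since $\rho_i$ is an involution, $G$ also vanishes at $\rho_i(Q_{B'})$, where $B'$ is one of the remaining sets.

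Vanishing at the points $Q_B$ is a homogeneous linear system over $K$ for the coefficients of a polynomial. So some nonzero $G'$ of degree at most $D$, with coefficients in $K$, vanishes there. By Bézout's theorem, $G$ divides $G'$. Hence $G'(\rho_i(Q_{B'}))=0$.

But the two coordinates of $\rho_i(Q_{B'})$ generate $K(\alpha_i,\beta_i)$ over $K$. They are therefore algebraically independent over $K$, a contradiction. ∎

**Lemma 5.3.** *Fix $(t,s)$ and sets $B_0,\dots,B_3$ with $t\ne t_{B_j}$. Write $Z_j=Z^{B_j}$ and $\psi_j=\psi^{B_j}$, and assume that $\psi_1,\psi_2,\psi_3$ are distinct. If a monotone affine set contains $\tau_jZ_j$ with $\tau_j\ne0$ for $j=0,\dots,3$, then*

$$\frac1{\tau_0}=\sum_{j=1}^3\frac{L_j}{\tau_j},\qquad L_j=\prod_{l\in\{1,2,3\}\setminus\{j\}}\frac{\psi_0-\psi_l}{\psi_j-\psi_l}. \tag{13}$$

**Proof.** Write $Z_j=(x^j,y^j)$. From $(x^j)^Ty^j=0$ and $x^TMx=\xi_m^2$ we obtain

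$$(x^j)^Ty^l+(x^l)^Ty^j=-(\psi_j-\psi_l)^2.$$

Therefore $(x,y)=\sum_jc_jZ_j$ satisfies

$$x^Ty=\Bigl(\sum_jc_j\psi_j\Bigr)^2-\Bigl(\sum_jc_j\Bigr)\Bigl(\sum_jc_j\psi_j^2\Bigr).$$

Take $(c_0,\dots,c_3)=(0,1,1,0)+\lambda(1,-L_1,-L_2,-L_3)$. By Lagrange interpolation, the three sums do not depend on $\lambda$. So $x^Ty=-(\psi_1-\psi_2)^2<0$ for every $\lambda$.

If (13) failed, we could choose $\lambda$ with $\sum_jc_j/\tau_j=0$. Then $(x,y)=\sum_j(c_j/\tau_j)\tau_jZ_j$ would be a difference of two points of the affine set, contradicting monotonicity. ∎

Call a set of real parameter vectors *thick* if no nonzero polynomial vanishes on all of it. Nonempty open sets are thick. If a finite union is thick, so is one of its members.

**Lemma 5.4.** *Consider a linear system in $l$ unknowns, one of which is $\tau$. Let its coefficients and right-hand sides be polynomials of degree at most $D$ in a parameter vector. Suppose that on a thick set it has a solution with $\tau\ne0$. Then there are nonzero polynomials $f,h$, with $\deg f\le lD$, such that the system has a solution with $\tau=f/h$ wherever $h\ne0$.*

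**Proof.** Let $h$ be a nonzero minor of the coefficient matrix of largest order $j$, with $h=1$ if $j=0$. The minors of order $j+1$ of the augmented matrix vanish on the thick set, hence identically. So wherever $h\ne0$, the system is equivalent to the $j$ rows of this minor.

The unknowns $\chi_i$ outside the minor are free. Cramer's rule gives $h\tau=f_0+\sum_if_i\chi_i$, with polynomials of degree at most $lD$. This includes the case where $\tau$ is itself free.

The hypothesis shows that these polynomials are not all zero. If $f_0\ne0$, set all $\chi_i=0$. Otherwise set $\chi_i=1$ for one index with $f_i\ne0$, and set the others to zero. ∎

**Theorem 5.1.** *Every embedding with $k$ artificial pairs and degree $d$ satisfies*

$$k\ge n-2\log_2(nd)-10.$$

*This holds even if (a) and (b) are required only for the problems (11) that satisfy the IPC.*

**Proof.** We may assume $k\le n-3$. On the family (11), the embedded data and starting point have degree at most $2d$ in $(t,s)$.

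For $J\subseteq\{1,\dots,k\}$, the *artificial pattern $J$* is

$$X_{n+j}=0\ \ (j\in J),\qquad Y_{n+j}=0\ \ (j\notin J).$$

Let $A_J(t,s)$ be the projection, onto the first $n$ pairs, of the real solutions of $\bar NY-\bar MX=\bar q$ with this pattern. The artificial pairs contribute nothing to the product of a difference of two such solutions. Hence $A_J(t,s)$ is a monotone affine set whenever (a) holds.

*Step 1: assigning a pattern to each $B$.* For small $\delta$, let $U_{B,J}(\delta)$ consist of the $(t,s)\in W_B(\delta)$ for which some $\tau>0$ satisfies

$$\tau Z^B\in A_J(t,s),\qquad\tau r^B\le\frac{(X^0)^TY^0}{Y_n^0}. \tag{14}$$

By Lemma 5.1, (b) and (2), these $2^k$ sets cover $W_B(\delta)$. So one of them is thick. They shrink as $\delta$ decreases, so a single pattern $J(B)$ gives a thick set for all small $\delta$.

*Step 2: a polynomial for each pattern.* Suppose that $J$ is assigned to at least three sets, and fix three of them, $B_1,B_2,B_3$. For each $j$, consider the equations

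$$\bar NY-\bar MX=\bar q,\qquad y-Mx=\tau q,$$

where $(x,y)$ denotes the first $n$ pairs of $(X,Y)$. Delete the variables set to zero by $B_j$ and $J$. There remain $n+k+1$ unknowns, including $\tau$. For $t\ne t_{B_j}$, the second group of equations says exactly that $(x,y)=\tau Z^{B_j}$.

Lemma 5.4 gives nonzero polynomials $f_j,h_j$, with $\deg f_j\le2d(n+k+1)$, such that

$$(f_j/h_j)\,Z^{B_j}\in A_J(t,s)\quad\text{whenever }h_j\ne0\text{ and }t\ne t_{B_j}.$$

By (12),

$$\psi^{B_j}-\psi^{B_l}=\frac{H_{jl}}{(t-t_{B_j})(t-t_{B_l})},\qquad\deg H_{jl}\le2.$$

For $j\ne l$ the polynomial $H_{jl}$ is nonzero, because the two functions have different poles. The polynomial $Y_n^0$ is nonzero by (a). Hence

$$F=Y_n^0\,f_1f_2f_3\,H_{12}H_{13}H_{23}$$

is nonzero, and $\deg F\le2d+6d(n+k+1)+6\le12nd$.

*Step 3: $F(P_B)=0$ for every other $B$ with $J(B)=J$.* Suppose that $F(P_B)\ne0$. By thickness, we can choose points of $U_{B,J}(\delta)$, with $\delta\to0$, at which $F$, all $h_j$ and all $t-t_{B_j}$ are nonzero. These points tend to $P_B$. At each of them, apply Lemma 5.3 with $B_0=B$ and with $\tau$ from (14):

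$$\frac1\tau=\sum_{j=1}^3L_j\frac{h_j}{f_j}.$$

Along the sequence, $\psi^B$ is bounded by (12) and the definition of $W_B$. The three $\psi^{B_j}$ tend to distinct finite limits, because $t_B\ne t_{B_j}$ and $H_{jl}(P_B)\ne0$. So the $L_j$ are bounded. Since $f_j(P_B)\ne0$, it follows that $1/\tau$ is bounded.

Since also $Y_n^0(P_B)\ne0$, inequality (14) shows that $r^B$ is bounded. This contradicts $r^B>1/\delta$.

*Step 4: counting.* By Lemma 5.2, each pattern is assigned to at most $3+2(12nd)^2\le2^9n^2d^2$ sets. Therefore $2^{n-1}\le2^{k+9}n^2d^2$, which is the stated bound. ∎

In linear programming, the self-dual embedding also covers solvable problems without interior points. If we require the same here, the degree becomes irrelevant.

**Theorem 5.2.** *If an embedding of any degree satisfies (a) and (b) for every solvable monotone problem, then $k\ge n-1$.*

**Proof.** For $p\in\mathbb R^m$ and $\lambda\ge0$, consider the solvable monotone problem

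$$y_i=x_i+p_i\quad(i\le m),\qquad y_n=\lambda^2x_n-\lambda.$$

For $B\subseteq\{1,\dots,m\}$, let $\Pi^B(p)$ consist of the $m$ pairs $(-p_i,0)$ for $i\in B$ and $(0,p_i)$ for $i\notin B$.

Fix $p$ in the open orthant where $p_i<0$ for $i\in B$ and $p_i>0$ otherwise. Every solution then has first $m$ pairs $\Pi^B(p)$ and $y_n=0$. For $\lambda>0$ it has $x_n=1/\lambda$.

The starting point is continuous in $\lambda$ and positive at $\lambda=0$. By (2), the embedded solutions supplied by (b) stay bounded as $\lambda\downarrow0$, so their factors $\tau$ tend to zero. A limit point is an embedded solution for $\lambda=0$ whose first $m$ pairs vanish and which has $Y_n=0$.

Property (b) at $\lambda=0$ supplies a second solution. Its first $m$ pairs are $\tau\Pi^B(p)$ with $\tau>0$, and it also has $Y_n=0$. By (2), the two solutions share an artificial pattern $J$.

Let $\Lambda_J(p)$ be the projection, onto the first $m$ pairs, of the real solutions of $\bar NY=\bar MX$ at $\lambda=0$ with $Y_n=0$ and pattern $J$. This is a monotone linear space for every $p$. Subtracting the two solutions shows that $\Pi^B(p)\in\Lambda_J(p)$.

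For each $B$, some pattern $J(B)$ occurs on a thick set of $p$. By Lemma 5.4, $\Pi^B(p)\in\Lambda_{J(B)}(p)$ for all $p$ outside the zero set of a nonzero polynomial.

Suppose that $J(B)=J(B')$ with $B\ne B'$. For some $p$ with no zero entry, the corresponding space then contains $(x,y)=\Pi^B(p)+\Pi^{B'}(p)$. But

$$x^Ty=-\sum_{i\in B\triangle B'}p_i^2<0,$$

contradicting monotonicity. Hence $B\mapsto J(B)$ is injective, and $2^k\ge2^{n-1}$. ∎

## Conclusion and future works

For monotone problems with the IPC and $n\ge4$, the assumption $x^0=y^0=e$ of Gong et al. (2023) can be enforced by a linear embedding with $2n+2$ pairs. Among the embeddings defined here, with degree bound between $n+1$ and a fixed power of $n$, the least total number of pairs lies between $2n-O(\log n)$ and $2n+2$.

The lower bound does not cover nonlinear models, constructions that branch on the data, or recovery rules other than (b). Two questions are left open by our proofs. The first is whether the logarithmic gap can be closed. The second is whether $n+O(1)$ artificial pairs suffice for all solvable monotone problems, which would match Theorem 5.2.
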